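# Honest Inference with a Learned Monotone Summary in Binary IV Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of learning a covariate summary for honest inference on an overlap-weighted complier effect. The setting is a binary monotone instrumental-variable model with known uniform covariates in dimension $d\ge3$ and a first-stage moment of order $\lambda_n$. The nuisance means depend on the covariates through an unknown, coordinatewise nondecreasing summary with at most $K$ values. The minimax expected diameter has exact order $\min\{1,n^{-r}/\lambda_n\}$, where

$$r=\frac12\ \ (K=2),\qquad r=\frac{2d-3}{d^2-2}\ \ (K=3),\qquad r=\frac2{d+2}\ \ (\text{fixed }K\ge4).$$

An unknown two-cell summary therefore costs nothing in rate in any dimension, although the minimax squared error for the nuisance means is at least of order $n^{-1/d}$. This conclusion persists when the covariate density is unknown and bounded above and away from zero. With four cells, the slow rate applies even at a law with constant nuisance means. When the means are $\beta$-Hölder within the unknown cells, with $\beta$ known, we obtain the exact rate for every $\beta$ if $K\ne3$, and for $\beta\notin(1/2,(d-1)/(d-2))$ if $K=3$.

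## 1 Introduction and Related Literature

### 1.1 The question: a given summary versus a learned summary

An analyst may believe that confounding acts through a few risk strata without knowing where the strata lie. Known strata permit root-$n$ inference. Unknown strata in many dimensions can be learned only slowly. Must inference on a causal effect inherit that slow rate?

The manuscript *Honest Adaptation in Binary IV Models*, henceforth HA, studies a scalar uniform covariate and the fixed summary $1\{X\ge1/2\}$. It finds the cost of allowing the nuisance means to vary within the two cells, and it leaves learned summaries and higher dimensions open. We take up both questions in the same instrumental-variable (IV) model.

Our summary is any coordinatewise nondecreasing map from $[0,1]^d$ to $\{0,\dots,K-1\}$. Equivalently, an unknown monotone risk score is cut at $K-1$ unknown thresholds. The score need not be smooth, additive or sparse. The nuisance means need not be monotone.

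### 1.2 Three rates and their source

Suppose the nuisance means are constant within cells. For every $K\ge2$, their minimax squared error is at least of order $n^{-1/d}$, so a guarantee based on the product of two nuisance errors cannot go below that order. An ordinary second-order projection estimator improves the error for the IV moments to $n^{-2/(d+2)}$. Neither calculation distinguishes among values of $K$.

Theorem 3.1 shows that the projection rate is optimal exactly when $K\ge4$. Three cells permit a strictly faster rate, and two cells permit $n^{-1/2}$.

The two-cell result starts from an identity. Let $\zeta$ and $\rho$ be the conditional means of the instrument and the outcome. If both are functions of a monotone binary summary $S$, then

$$\{\zeta(x)-\zeta(x^-)\}\{\rho(x)-\rho(x^+)\}=0\qquad\text{whenever }x^-\le x\le x^+. \tag{1.1}$$

The first factor vanishes if $S(x)=0$, and the second vanishes if $S(x)=1$. We therefore fit one nuisance from below and the other from above. At each point one fit is correct, and we do not need to know which.

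A third cell can form a thin layer between the other two, which breaks (1.1). Such a layer still shifts local averages, so it can be located coarsely. Two intermediate cells can have opposite effects that cancel in local averages. We prove that this suffices to make the projection rate optimal.

We also treat the cellwise Hölder model of HA with unknown cells. For two cells, a new exponent describes the interaction between the unknown boundary and variation within cells. It affects the rate only when $d\ge6$.

### 1.3 Relation to existing results

The experiment, target, risk and reference law come from HA. Its alternatives require the squared perturbation to be pointwise bounded by a multiple of $\lambda_n$. We need perturbations of fixed size on thin sets, and we modify the alternatives to allow them. Separating the coverage model from the law at which length is evaluated follows Cai and Low (2004).

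The exponent $4\beta/(4\beta+d)$ and second-order projection estimators are classical; see Bickel and Ritov (1988), Laurent (1996) and Robins et al. (2008, 2009). Li et al. (2011) invert covariance estimates to obtain confidence sets. Cai and Low (2005) show that thresholding can beat all quadratic estimators of a quadratic functional. Our screening step is related, but it uses the small entropy of monotone boundaries.

Product-rate guarantees are central to Chernozhukov et al. (2018). Balakrishnan, Kennedy and Wasserman (2023) prove their optimality when only nuisance error bounds are assumed. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine this theory by separating approximation from stochastic error. Our faster rates use the geometry of the nuisance class.

Slow estimation of boundaries and of multivariate monotone functions is well understood (Korostelev and Tsybakov, 1993; Han et al., 2019; Deng and Zhang, 2020). Korostelev and Tsybakov also estimate the area of a region faster than its boundary. In one dimension, combining differences at several lags removes the effect of separated jumps on variance estimates (Müller and Stadtmüller, 1999; Hao, Niu and Xiao, 2023). Identity (1.1) is a partial-order counterpart of that device. Fitting the two nuisances on separate samples follows Newey and Robins (2018).

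Our lower bounds use random antichains whose overlap has exponential tails. The analogous idea for paths is due to Benjamini, Pemantle and Peres (1998), and Arias-Castro et al. (2008) use it for detection. We bound the overlap by a local-nondeterminism argument in the manner of Berman (1973). To our knowledge, the classification by number of cells and the two- and three-cell rates are new.

### 1.4 Scope and organization

The dimension, the bound $K$, the directions of monotonicity and the smoothness are fixed and known. The covariate distribution is known except in Proposition 3.3. One range is not settled: for $K=3$ and $1/2<\beta<(d-1)/(d-2)$, our bounds do not match.

Section 2 gives the model and Section 3 the results. Section 4 proves them using three lemmas established in the Supplement. Sections 5 and 6 discuss consequences and limitations.

## 2 Model, Target, and Honest Inference

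### 2.1 Observations and instrumental-variable restrictions

The data are $n$ independent copies of $(Y,D,Z,X)$, with $Y,D,Z$ binary, $X\sim U[0,1]^d$ and $d\ge3$. Put

$$\eta(x)=(\zeta,\pi,\rho)(x)=E[(Z,D,Y)\mid X=x],\qquad r_{ay|z}(x)=P(D=a,Y=y\mid Z=z,X=x).$$

As in HA, we require almost everywhere that

$$\tfrac14\le\zeta\le\tfrac34,\qquad r_{ay|z}\ge\tfrac1{16},\qquad r_{1y|1}\ge r_{1y|0},\qquad r_{0y|0}\ge r_{0y|1}. \tag{2.1}$$

Given the first two conditions, the last two hold exactly when the law has a potential-outcome representation with conditional instrument independence, exclusion and no defiers (HA, Section 2.1).

### 2.2 Target parameter and identification strength

The overlap-weighted complier effect is

$$\tau=N/\Lambda\in[-1,1],\qquad N=E\operatorname{Cov}(Z,Y\mid X),\qquad \Lambda=E\operatorname{Cov}(Z,D\mid X).$$

For a given $0<\lambda_n\le1/32$, we assume

$$\lambda_n\le\Lambda\le2\lambda_n. \tag{2.2}$$

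### 2.3 Models with an unknown summary

A *$K$-cell summary* is a measurable map $S:[0,1]^d\to\{0,\dots,K-1\}$ with $S(x)\le S(y)$ whenever $x\le y$ coordinatewise. Cells may be empty.

Fix $L\ge1$. For $0<\beta<\infty$, let $\mathcal H^\beta$ be the Hölder ball on $[0,1]^d$: derivatives of order less than $\beta$ are bounded by $L$, and those of order $\lceil\beta\rceil-1$ are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $L$. By convention, $\mathcal H^\infty$ consists of the constants in $[0,1]$.

The model $\mathcal P_{K,n}(\beta)$ contains the laws satisfying (2.1) and (2.2) for which

$$\eta(x)=\eta_{S(x)}(x)$$

for some $K$-cell summary $S$ and some $\eta_0,\dots,\eta_{K-1}$ with components in $\mathcal H^\beta$. Thus $\beta=\infty$ says that the three means depend only on the summary. The oracle model $\mathcal P^S_{K,n}(\beta)$ fixes $S$.

### 2.4 Honest confidence sets and diameter risk

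A possibly randomized closed set $C_n\subseteq[-1,1]$ is *honest* over $\mathcal P$ if it contains $\tau(P)$ with probability at least $1-\alpha$ under each $P\in\mathcal P$. Here $\alpha\in(0,1/2)$ is fixed. Define

$$\mathcal L_n(\mathcal P)=\inf_{C_n\text{ honest over }\mathcal P}\ \sup_{P\in\mathcal P}E_P\operatorname{diam}(C_n),\qquad \operatorname{diam}(\emptyset)=0.$$

The constants $c,C,n_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,K,\beta,L,\alpha$.

## 3 Main Results and the Oracle Benchmark

### 3.1 A simple reference law

Write $\tilde z=2z-1$, and likewise $\tilde a$ and $\tilde y$. Let $P^*$ have uniform $X$ and

$$P^*(Z=z,D=a,Y=y\mid X)=(1+6\lambda_n\tilde z\tilde a)/8.$$

Its nuisance means all equal $1/2$, and it belongs to every model above.

### 3.2 The cost of an unknown summary

Let $r_0=\min\{1/2,\,4\beta/(4\beta+d)\}$ and

$$e_2=\frac{(2d+1)(\beta+1)}{d(d+2\beta+2)},\qquad e_3=\frac{2d-3}{d^2-2},\qquad e_K=\frac2{d+2}\quad(K\ge4),$$

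taking limits when $\beta=\infty$. Set

$$r_K=\min\{r_0,e_K\},\qquad q_{K,n}=\min\{1,n^{-r_K}/\lambda_n\}.$$

**Theorem 3.1 (Minimax diameter with a learned summary).** *Let $d\ge3$, $K\ge2$ and $\beta\in(0,\infty]$. The following hold for all $n\ge n_0$ and $0<\lambda_n\le1/32$.*

*(i) Lower bound. We have $\mathcal L_n(\mathcal P_{K,n}(\beta))\ge c\,q_{K,n}$. If $K\ge4$, every procedure honest over $\mathcal P_{K,n}(\beta)$ satisfies*

$$E_{P^*}\operatorname{diam}(C_n)\ge c\,q_{K,n}.$$

*(ii) Attainment. Unless $K=3$ and $1/2<\beta<(d-1)/(d-2)$,*

$$\mathcal L_n(\mathcal P_{K,n}(\beta))\le C\,q_{K,n}.$$

*The attaining procedure does not use $\lambda_n$. In the excluded range, the upper bound holds with exponent $2/(d+2)$.*

Taking $\beta=\infty$ gives the three exponents in the abstract.

### 3.3 The oracle benchmark and an unknown covariate density

**Proposition 3.2 (Known-summary oracle).** *For $n\ge n_0$, uniformly in the summary $S$ and in $\lambda_n$,*

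$$\mathcal L_n(\mathcal P^S_{K,n}(\beta))\asymp\min\{1,n^{-r_0}/\lambda_n\}.$$

**Proposition 3.3 (Two cells, unknown density).** *Enlarge $\mathcal P_{2,n}(\infty)$ by allowing any covariate density on $[0,1]^d$ with values in a fixed interval $[g_-,g_+]$, where $0<g_-\le1\le g_+<\infty$. For $n\ge n_0$, the minimax expected diameter still has order $\min\{1,n^{-1/2}/\lambda_n\}$, with constants depending also on $g_\pm$.*

Proposition 3.2 is a standard benchmark. The estimator behind Proposition 3.3 has no bandwidth and never estimates the summary.

## 4 Proofs and Attaining Procedures

### 4.1 The lower bounds

**An IV family.** Fix $\varepsilon\in\{0,1/32\}$. For measurable $h$ with $\varepsilon\le|h|\le1/16$, let $P_h$ have uniform $X$ and

$$p_h(z,a,y\mid x)=\tfrac18\{1+(6\lambda_n-\varepsilon^2)\tilde z\tilde a+\varepsilon^2\tilde z\tilde y+h(x)(\tilde z-\tilde a+\tilde y)\}. \tag{4.1}$$

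Each probability exceeds $1/16$. The nuisance means are $\zeta=\rho=(1+h)/2$ and $\pi=(1-h)/2$. With $G=h^2-\varepsilon^2\ge0$, summation gives

$$\zeta(1-\zeta)(r_{ay|1}-r_{ay|0})=\tfrac18\{(6\lambda_n+G)\tilde a-G\tilde y\}.$$

The right side has the sign of $\tilde a$, so (2.1) holds however small $\lambda_n$ is. Writing $H=\int G$, we obtain

$$\Lambda=(6\lambda_n+H)/4,\qquad \tau=-H/(6\lambda_n+H).$$

Hence (2.2) holds whenever $H\le2\lambda_n$. The choice $\varepsilon=0$, $h=0$ gives $P^*$.

**Reduction to testing.** Put $\alpha'=(1-2\alpha)/4$. Consider two priors on laws $P_h$ in the model, and numbers $0\le H_0<H_1\le2\lambda_n$. Suppose that $H\le H_0$ under prior 0 and $H\ge H_1$ under prior 1, each with probability at least $1-\alpha'$. Suppose also that the two sample mixtures are within $\alpha'$ in total variation.

Under mixture 0, an honest set then contains both a point at least $-H_0/(6\lambda_n+H_0)$ and a point at most $-H_1/(6\lambda_n+H_1)$, with probability at least $1-2\alpha-3\alpha'=\alpha'$. Its expected diameter under that mixture is therefore at least

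$$\frac{3\alpha'}{32}\,\frac{H_1-H_0}{\lambda_n}. \tag{4.2}$$

We may bound total variation using a Poisson$(2n)$ sample size, which exceeds $n$ with probability tending to one. Disjoint covariate regions then give independent data.

Take $h\equiv-\varepsilon$ as the base law and write $g=h+\varepsilon$. The one-observation likelihood ratio is $1+g(X)T$, where $T=(\tilde Z-\tilde D+\tilde Y)/(8p_{-\varepsilon})$. Under the base law, $T$ is independent of $X$ and centered, and $ET^2\asymp1$. The likelihood ratios $\ell_g$ of the Poisson sample in a box $B$ thus satisfy

$$E_{\rm base}[\ell_g\ell_{g'}]=\exp(\nu\langle g,g'\rangle),\qquad \nu=2nET^2\asymp n, \tag{4.3}$$

where the inner product is that of $L^2(B)$.

**The oracle terms.** For the parametric term, take $\varepsilon=1/32$ and compare $h\equiv\varepsilon$ with $h\equiv\varepsilon+\delta$, where $\delta=c\min\{n^{-1/2},\lambda_n\}$. The sample Kullback–Leibler divergence is $O(n\delta^2)$, and the gap in $H$ has order $\delta$.

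For finite $\beta$, fix a smooth nonzero $\varphi:\mathbb R^d\to[0,1]$, supported in $(-1/2,1/2)^d$ and nonincreasing in each $|x_i|$. For a cube $Q$ with center $x_Q$ and side $t$, put $\varphi_Q(x)=\varphi((x-x_Q)/t)$. Throughout, $v_Q$ are independent uniform signs. Compare $P^*$ with $\varepsilon=0$ and $h=\sigma\sum_Qv_Q\varphi_Q$, summing over a full grid, where

$$t\asymp n^{-2/(4\beta+d)},\qquad\sigma^2=c\min\{t^{2\beta},\lambda_n\}.$$

Then $H\asymp\sigma^2$, and (4.3) gives $1+\chi^2\le\exp(\nu^2\sigma^4t^d/2)$.

For small $c$, these laws belong to $\mathcal P^S_{K,n}(\beta)$ for every $S$. By (4.2), they give the lower bound with exponent $r_0$. The second comparison gives its bound at $P^*$. It remains to treat the exponent $e_K$ when $e_K<1/2$.

**Antichains.** An *antichain* is a family of axis-parallel cubes such that no point of one cube is $\le$ a point of another. Any labeling that is nondecreasing within each cube extends to a summary. Outside the cubes, assign $K-1$ to points lying above some point of a cube, and assign $0$ elsewhere. This is monotone because a point lying between two points of the cubes must itself belong to one of the cubes.

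**Lemma 4.1 (Antichains with small overlap).** *Let $d\ge3$. There is $c_0>0$ such that, for every integer $m\ge1$, the grid of side $1/m$ in $[0,1]^d$ contains a random antichain $A$ of deterministic size $\asymp m^{d-1}$ with*

$$E\exp\{c_0|A\cap A'|/m^{d-2}\}\le2,$$

*where $A'$ is an independent copy.*

**Lemma 4.2 (Distance between mixtures).** *Let $A$ be a random family of cubes from a fixed grid of side $t$ in $B$, and assume $\mu:=\nu t^d\le1$. Given $A$, let $g_0$ be deterministic and let $g_1=g_0+\sum_{Q\in A}\xi_Q$. Here the $\xi_Q$ are independent random functions supported in $Q$, with*

$$|g_0|,|\xi_Q|\le1,\qquad E\xi_Q(x)=0,\qquad E\xi_Q(x)^2\le\sigma^2\le1.$$

*Use primes for an independent copy and put $M=|A\cap A'|$. Put $M_*=M$ if $g_0$ always vanishes outside the cubes of $A$, and $M_*=|A\cup A'|$ otherwise. Then, in $L^2$ of the base law,*

$$\mathcal I:=\|E\ell_{g_1}-E\ell_{g_0}\|^2\lesssim\sigma^4\,E\Big[(\mu^2M+\mu^4M_*^2)\exp\{\nu\langle g_0,g_0'\rangle+C\mu^2M_*\}\Big].$$

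**The priors.** Choose a coarse scale $w$, a fine scale $t$ and a variance scale $s$ as follows.

| $K$ | $\varepsilon$ | $w$ | $t$ | $s$ |
|---|---|---|---|---|
| $2$ | $1/32$ | $n^{-1/d}$ | $n^{-e_2/(\beta+1)}$ | $t^\beta$ |
| $3$ | $0$ | $n^{-(d-2)/(d^2-2)}$ | $n^{-e_3}$ | $1$ |
| $\ge4$ | $0$ | $1$ | $n^{-e_K}$ | $1$ |

Multiply $t$ by a small constant, and round $t$ and $w$ to powers of two. In every row,

$$st\asymp n^{-e_K},\qquad s^2n^2t^{d+2}\asymp w,\qquad m:=w/t\to\infty,\qquad\mu\to0. \tag{4.4}$$

For $K=2$, the two limits use $2\beta+2<d$, which follows from $e_2<1/2$. Set $\sigma^2=c_1\min\{s,\lambda_n/t\}$, with $c_1$ chosen small at the end.

Fix an antichain of $J\asymp w^{1-d}$ boxes of side $w$. When $K\ge4$, this is just the unit cube. When $K\le3$, independently *switch off* each box with probability $1/2$, meaning that $g=0$ there under both priors. In each remaining box, independently draw a rescaled copy $A$ of the antichain of Lemma 4.1, with cubes of side $t$. Under prior $i$, set $g=g_i$ in that box, as defined next.

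*Four or more cells.* Take $g_0=0$ and $g_1=\sigma\sum_{Q\in A}v_Q1_Q$. Label the cubes $1$ or $2$ according to their signs, and extend the labeling. Then $h$ is a function of the summary, equal to zero on cells $0$ and $K-1$.

*Three cells.* Take $g_0=\sigma\sum_{Q\in A}1_Q$ and $g_1=\sigma\sum_{Q\in A}(1+v_Q)1_Q$, with $g=0$ outside the boxes. The fine cubes on which $g\ne0$ form an antichain. Label them $1$ and extend. Again $h$ is a function of the summary.

*Two cells.* Within the box, define

$$U=\bigcup_{Q\in A}\{x\ge x_Q\},\qquad \delta=\sigma^2\sum_{Q\in A}\varphi_Q,\qquad p=\frac{\delta}{2+\delta}.$$

Draw independent uniform variables $V_Q$ on $[0,1]$. Obtain $U'$ from $U$ by deleting $\{x\in U\cap Q:p(x)>V_Q\}$ for each $Q\in A$. Take

$$g_0=2\varepsilon1_U,\qquad g_1=\varepsilon(2+\delta)1_{U'}.$$

The set $U'$ is an upper set of the box. Indeed, suppose $x\in U$, $x\le y$, and $y$ was deleted from $Q$. The antichain property forces $x_Q\le x\le y$. Hence $x\in Q$ and $p(x)\ge p(y)$, so $x$ was also deleted.

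Use the label $1_U$ or $1_{U'}$ in this box, use the label $0$ in boxes that are switched off, and extend from the antichain of boxes. Globally, $h=-\varepsilon$ on cell $0$. On cell $1$, $h=\varepsilon$ under prior 0 and $h=\varepsilon(1+\delta)$ under prior 1, with $\delta$ summed over the boxes. The bumps have disjoint supports and $\sigma^2\le c_1t^\beta$, so the Hölder condition holds. For $x\in U$,

$$E[g_1(x)\mid A]=2\varepsilon,\qquad \operatorname{Var}(g_1(x)\mid A)=2\varepsilon^2\delta(x).$$

In all three cases, Lemma 4.2 applies and $\int E\xi_Q^2\asymp\sigma^2t^d$. Outside the boxes, $h$ is deterministic and the same under both priors.

**Separation.** The function $G$ is $O(\sigma^2)$ and is supported on the fine cubes, whose total volume is $O(t)$. Thus $H\le C\sigma^2t\le2\lambda_n$. Because the conditional means of $h$ agree under the two priors, the prior means of $H$ differ by

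$$E\sum_Q\int\xi_Q^2\asymp Jm^{d-1}\sigma^2t^d\asymp\sigma^2t.$$

For $K\ge4$, $H$ is deterministic under each prior. For $K\le3$, it is a sum of $J\to\infty$ independent terms of size $O(\sigma^2t/J)$. Chebyshev's inequality therefore supplies thresholds with

$$H_1-H_0\asymp\sigma^2t\asymp\min\{n^{-e_K},\lambda_n\}.$$

**Indistinguishability.** We claim that $\mathcal I\lesssim\sigma^4\mu^2m^{d-2}$. Lemma 4.1 implies

$$E\big[M^k\exp\{c_0M/(2m^{d-2})\}\big]\lesssim m^{k(d-2)},\qquad k=1,2. \tag{4.5}$$

- If $K=2$, then $\nu\langle g_0,g_0'\rangle\le\nu w^d\lesssim1$. Also $\mu\lesssim m^{-d}$ and $M_*\lesssim m^{d-1}$, so $\mu M_*\lesssim1$. The claim follows from $EM\lesssim m^{d-2}$.
- If $K=3$, then $M_*=M$ and the exponent in Lemma 4.2 is at most $C\mu M$. The quantity $\mu m^{d-2}=\nu t^2w^{d-2}$ is bounded by a small constant, by the choice of $t$. Apply (4.5).
- If $K\ge4$, then $M_*=M$ and the exponent is at most $C\mu^2M$. Now $\mu^2m^{d-2}=\nu^2t^{d+2}$ is bounded by a small constant. Apply (4.5) again.

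For $K\ge4$, the $\chi^2$ divergence between the mixtures equals $\mathcal I$. For $K\le3$, the mixture densities in one box are $(1+E\ell_{g_i})/2\ge1/2$, so their $\chi^2$ divergence is at most $\mathcal I$. Independence across boxes and Pinsker's inequality give

$$\mathrm{TV}^2\le J\mathcal I\lesssim\sigma^4n^2t^{d+2}/w\lesssim c_1^2,$$

by (4.4). Choose $c_1$ small and apply (4.2).

When $K\ge4$, prior 0 is the point mass at $P^*$. Moreover $e_K<1/2$, so the parametric comparison is not needed in that case. This proves Theorem 3.1(i). ∎

### 4.2 The upper bounds

**Reduction to moment estimation.** Suppose that, throughout the model,

$$E|\hat N-N|+E|\hat\Lambda-\Lambda|\le b_n.$$

Use the Anderson–Rubin-type set

$$C_n=\{u\in[-1,1]:|\hat N-u\hat\Lambda|\le b_n/\alpha\}.$$

It is honest by Markov's inequality. Every $u\in C_n$ satisfies $\Lambda|u-\tau|\le b_n/\alpha+|\hat N-N|+|\hat\Lambda-\Lambda|$. Hence

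$$E\operatorname{diam}(C_n)\le\min\{2,\,2(1+1/\alpha)b_n/\lambda_n\}.$$

Let $V\in\{D,Y\}$ and $f=E[V\mid X]$. A sample mean estimates $E[ZV]$ with error $O(n^{-1/2})$. It therefore suffices to estimate $\int\zeta f$ with expected error $O(n^{-r_K})$. We may lower $\beta$ when convenient, since this only changes the Hölder radius by a constant.

For a kernel $k$, put

$$U_k=\frac1{n(n-1)}\sum_{i\ne j}Z_ik(X_i,X_j)V_j.$$

Its mean is $\iint\zeta(x)k(x,y)f(y)\,dx\,dy$. Hoeffding's decomposition gives

$$\operatorname{Var}U_k\lesssim\frac{\|\int k(\cdot,y)f(y)dy\|_2^2+\|\int\zeta(x)k(x,\cdot)dx\|_2^2}{n}+\frac{\|k\|_2^2}{n^2}. \tag{4.6}$$

In particular, if $k$ represents an orthogonal projection $\Pi$, then

$$E\Big|U_k-\int\zeta f\Big|\lesssim\|\eta-\Pi\eta\|_2^2+n^{-1/2}+(\operatorname{rank}\Pi)^{1/2}/n. \tag{4.7}$$

When $k$ is chosen from data, we choose it on one half of the sample and compute $U_k$ on the other half.

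**Any number of cells.** From now on, grids have dyadic side lengths and half-open cubes. A *chain* is a maximal sequence of grid cubes in the direction $\mathbf 1=(1,\dots,1)$. A grid of side $t$ has at most $dt^{1-d}$ chains. Every point of a cube lies below every point of its successor. Each chain therefore has at most $K-1$ *mixed* cubes, meaning cubes on which $S$ is not constant. The mixed cubes have total volume $O(t)$.

Let $\Pi$ take averages over cubes. With $\gamma=\min\{2\beta,1\}$, we have $\|\eta-\Pi\eta\|_2^2\lesssim t^\gamma$. Taking $t\asymp n^{-2/(2\gamma+d)}$ in (4.7) gives the exponent

$$\min\{4\beta/(4\beta+d),\,2/(d+2)\}.$$

This proves Theorem 3.1(ii) when $K\ge4$ or $\beta\le1/2$. It also proves the assertion for the excluded range.

**Screening.** Assume $\beta>1$ and put $\bar\beta=\min\{\beta,2\}$. For a cube $R$ in the grid of side $w$, write $R^k=R+kw\mathbf 1$. Call $R$ *interior* if $R^{-2},\dots,R^2$ all belong to the grid.

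Let $\Gamma(S)$ consist of the non-interior cubes and the interior cubes for which $S$ is not constant on $\bigcup_{|k|\le2}R^k$. Each chain contributes at most $5K$ cubes, so $|\Gamma(S)|\lesssim w^{1-d}$.

Let $p_R$ be the $L^2(R)$ affine fit to $\eta$, extended to $\mathbb R^d$. For interior $R$, define

$$o_R=\max_{|k|\le2}\ \sup_R|p_{R^k}-p_R|.$$

If $S=a$ throughout one of these $R^k$, Taylor's theorem gives $\sup_R|\eta_a-p_{R^k}|\lesssim w^{\bar\beta}$. Hence

$$\sup_R|\eta_a-p_R|\le o_R+Cw^{\bar\beta}. \tag{4.8}$$

**Lemma 4.3 (Screening).** *Let $\beta>1$ and $nw^d\ge1$. There is a data-dependent family $\hat\Gamma$ of $O(w^{1-d})$ grid cubes, containing all non-interior cubes, such that*

$$E\Big[w^{d-1}\sum_{R\in\Gamma(S)\setminus\hat\Gamma}o_R\Big]\lesssim(nw^d)^{-1/2}+w^{\bar\beta}.$$

**Three cells.** We may assume $\beta=(d-1)/(d-2)\in(1,2]$. Take $w\asymp n^{-(d-2)/(d^2-2)}$ and $t\asymp n^{-e_3}$. Screen at scale $w$, and subdivide the selected cubes to side $t$. Let $\Pi$ project onto piecewise affine functions on the resulting partition. Its rank is $O(w^{-d}+wt^{-d})$, so the last two terms of (4.7) are $O(t)$.

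The selected cubes contribute $O(t)$ to $\|\eta-\Pi\eta\|_2^2$. Unselected cubes that are not mixed contribute $O(w^{2\beta})$. For an unselected mixed cube $R$, we claim that

$$\int_R|\eta-p_R|^2\lesssim w^d(o_R+w^\beta). \tag{4.9}$$

The chain of $R$ has at most one other mixed cube. Thus $S$ has a constant value $a$ on $R^{-1}$ or $R^{-2}$, and a constant value $a'$ on $R^1$ or $R^2$. All labels in $R$ lie in $[a,a']$. Let $F=\{x\in R:S(x)\notin\{a,a'\}\}$. By (4.8), $|\eta-p_R|\lesssim o_R+w^\beta$ on $R\setminus F$. Since $\eta-p_R$ is bounded on $R$, this part obeys (4.9).

There are only three labels, so $S=1$ on $F$. Let $p'$ be an affine Taylor approximation to $\eta_1$ on $R$. The residual $\eta-p_R$ is orthogonal on $R$ to $p'-p_R$. Therefore

$$\int_F|\eta-p_R|^2=\int_F(\eta-p_R)\cdot(\eta_1-p')-\int_{R\setminus F}(\eta-p_R)\cdot(p'-p_R).$$

Both terms satisfy the bound in (4.9), which proves the claim.

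Lemma 4.3 now yields

$$E\|\eta-\Pi\eta\|_2^2\lesssim t+(nw^{d-2})^{-1/2}+w^{1+\beta}\asymp n^{-e_3}.$$

This completes the three-cell case.

**Two cells: fitting from opposite sides.** For dyadic $t\le1/4$, partition $(0,1)$ into the intervals $[kt,(k+1)t)$, $1\le k\le t^{-1}-2$, together with

$$[2^{-k-1}t,\,2^{-k}t),\qquad[1-2^{-k}t,\,1-2^{-k-1}t),\qquad k\ge0.$$

Call products of these intervals *$t$-blocks*. Every block $Q$ has neighbors $Q^-$ and $Q^+$, obtained by moving one interval down or up in every coordinate. Corresponding sides of neighboring blocks differ by at most a factor of two.

We sum only over blocks contained in $[1/n,1-1/n]^d$, which omits volume $O(1/n)$. For the polynomially small $t$ used below, only $O(t^{1-d}\log n)$ of these blocks are not cubes of side $t$.

Let $\Pi_Qf$ be the $L^2(Q)$ fit to $f$ by polynomials of degree less than $\beta$, extended to $\mathbb R^d$. For a family $\mathcal Q$ of $t$-blocks with total volume $v$, consider

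$$\sum_{Q\in\mathcal Q}\int_Q\big\{\zeta\,\Pi_{Q^+}f+f\,\Pi_{Q^-}\zeta-(\Pi_{Q^-}\zeta)(\Pi_{Q^+}f)\big\}. \tag{4.10}$$

This is a bilinear form in $(\zeta,f)$. By rescaling, the three kernels belonging to $Q$ are bounded by $C/\operatorname{vol}(Q)$. They are supported on $Q\times Q^+$, $Q^-\times Q$ and $Q^-\times Q^+$. The maps $Q\mapsto Q^\pm$ are injective, so (4.6) gives an unbiased estimator of (4.10) with standard deviation

$$O\big((v/n)^{1/2}+|\mathcal Q|^{1/2}/n\big). \tag{4.11}$$

The term for $Q$ in (4.10) differs from $\int_Q\zeta f$ by

$$\int_Q(\zeta-\Pi_{Q^-}\zeta)(f-\Pi_{Q^+}f).$$

If $x\in Q$ and $S(x)=0$, then $S=0$ throughout $Q^-$, so the first factor is $O(t^\beta)$ at $x$. If $S(x)=1$, the second factor is $O(t^\beta)$.

Call $Q$ *active* if $S$ is not constant on $Q^-\cup Q\cup Q^+$, and let $\Delta_Q$ be the supremum of $|\eta_1-\eta_0|$ on that union. Both factors are $O(t^\beta)$ on inactive blocks and $O(t^\beta+\Delta_Q)$ on active blocks. The bias from $Q$ is thus at most

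$$C\operatorname{vol}(Q)\big(t^{2\beta}+t^\beta\Delta_Q1\{Q\text{ active}\}\big). \tag{4.12}$$

If $x$ and $x+u\mathbf 1$ both lie in active blocks, monotonicity forces $|u|\le4t$. By Fubini's theorem,

$$\text{active blocks occupy volume }O(tw^{d-1})\text{ in any cube of side }w. \tag{4.13}$$

Using one value of $t$ everywhere therefore gives error $O(t^{2\beta}+t^{\beta+1}+n^{-1/2}+t^{-d/2}/n)$. For $\beta\le1$, the choice $t\asymp n^{-2/(4\beta+d)}$ makes this $O(n^{-r_0})$, as required.

**Two cells: choosing the resolution.** We have $r_2=1/2$ exactly when

$$\beta\ge\beta_d:=\max\{d/4,\ d^2/(2d+2)-1\}. \tag{4.14}$$

After lowering $\beta$, it remains to treat $1<\beta\le\beta_d$. In this range $d\ge5$ and $(\beta+1)/d\le1/2$.

Put $b=n^{-r_2}$ and take dyadic $w_0\in[n^{-1/d},2n^{-1/d})$. Let $J$ be the largest integer with $4^Jw_0\le1$. For $0\le j\le J$, set $w_j=2^jw_0$, and let $t_j$ be the largest dyadic number not exceeding

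$$\big(4^jw_0/(n^2b^2)\big)^{1/d}.$$

Since $nb^2\ge1$, we have $t_j\le w_0$ and $t_j/w_j\le w_0^{1/d}$. The inequalities $r_2\le4\beta/(4\beta+d)$ and $r_2\le e_2$ give, respectively,

$$t_j^{2\beta}\lesssim b,\qquad t_j^{\beta+1}\lesssim2^jb. \tag{4.15}$$

Apply Lemma 4.3 at each scale $w_j$ with $j<J$. Let $E_j$ be the region selected at scale $w_j$ but at no smaller scale, and let $E_J$ be the rest of the unit cube. Each $E_j$ is a union of cubes of side $w_0$. Estimate (4.10) over the $t_j$-blocks in $E_j$, and add the results.

For $j<J$, the region $E_j$ has volume $O(w_j)$. As $t_j\log n\lesssim w_j$, it contains $O(w_jt_j^{-d})=O(2^{-j}n^2b^2)$ blocks. The region $E_J$ contains $O(n^2b^2)$ blocks. Summing (4.11) shows that the conditional standard deviation is $O(b)$.

The first term of (4.12) contributes $O(b)$ in total. By (4.13) and (4.15), so does the second term on $E_0$.

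Now let $j\ge1$ and $w=w_{j-1}$. An active block $Q\subseteq E_j$ lies in a cube $R$ that was not selected at scale $w$. Since $t_j\le w$, the set $Q^-\cup Q\cup Q^+$ lies above $R^{-2}$ and below $R^2$. Hence $S=0$ on $R^{-2}$ and $S=1$ on $R^2$. In particular, $R\in\Gamma(S)\setminus\hat\Gamma$. By (4.8) and the Lipschitz continuity of $\eta_0$ and $\eta_1$,

$$\Delta_Q\lesssim o_R+w.$$

By (4.13) and Lemma 4.3, the expected contribution of the second term of (4.12) on $E_j$ is

$$\lesssim t_j^{\beta+1}\{(nw^d)^{-1/2}+w\}\lesssim2^jb\,(2^{-jd/2}+2^jw_0).$$

These terms sum to $O(b)$ because $d>2$ and $4^Jw_0\le1$. This completes the proof of Theorem 3.1(ii). ∎

### 4.3 The oracle and the unknown-density procedure

*Proof of Proposition 3.2.* The lower bound was proved in Section 4.1. For the upper bound, assume $\beta\le d/4$. Project onto functions that are polynomials of degree less than $\beta$ on each intersection of a grid cube with a cell of $S$. The rank is $O(t^{-d})$ and the squared residual is $O(t^{2\beta})$. Apply (4.7) with $t\asymp n^{-2/(4\beta+d)}$. ∎

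*Proof of Proposition 3.3.* The lower bound follows from inclusion of the models. For the upper bound, use three independent folds, each of size $n'=\lfloor n/3\rfloor$.

Let $\hat\zeta(x)$ be the average of $Z_j$ over first-fold observations with $X_j\le x$. Let $\hat f(x)$ be the average of $V_j$ over second-fold observations with $X_j\ge x$. Empty averages are zero. On the third fold, average

$$\{Z-\hat\zeta(X)\}\{V-\hat f(X)\}.$$

Given the first two folds, this estimate of $E\operatorname{Cov}(Z,V\mid X)$ has variance at most $1/n'$ and bias $\int(\zeta-\hat\zeta)(f-\hat f)\,dP_X$.

Define $\bar\zeta$ and $\bar f$ by replacing the responses in $\hat\zeta$ and $\hat f$ with their conditional means. The integrand equals

$$(\zeta-\bar\zeta)(f-\bar f)-(\hat\zeta-\bar\zeta)(f-\hat f)-(\zeta-\bar\zeta)(\hat f-\bar f). \tag{4.16}$$

By (1.1), the first term vanishes unless an average is empty. Put $F(x)=P(X\le x)\asymp\prod_ix_i$. The lower average is empty with probability at most $(n'F(x))^{-1/2}$, whose integral is $O(n^{-1/2})$. The upper average is symmetric.

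The integral of the second term in (4.16) has the form $\sum_j\omega_j\{Z_j-\zeta(X_j)\}$, with weights not involving the first-fold responses. If $N(x)$ counts first-fold points below $x$, then

$$|\omega_j|\le\int_{x\ge X_j}N(x)^{-1}\,dP_X(x).$$

For $B\sim\mathrm{Bin}(n'-1,p)$, we have $E(1+B)^{-2}\le2/(n'p)^2$. The Cauchy–Schwarz inequality then gives

$$E\sum_j\omega_j^2\le\frac2{n'}\iint\frac{F(x\wedge y)}{F(x)F(y)}\,dP_X(x)\,dP_X(y)\lesssim\frac1n\Big(\int_0^1\!\!\int_0^1\frac{du\,dv}{\max\{u,v\}}\Big)^d\lesssim\frac1n.$$

The third term is handled in the same way. Both moments therefore have expected error $O(n^{-1/2})$, and the inversion of Section 4.2 applies. ∎

## 5 Implications and Finite-Sample Limitations

### 5.1 Contraction regimes

Wherever the bounds of Theorem 3.1 match, the minimax diameter tends to zero exactly when $\lambda_nn^{r_K}\to\infty$. For $\beta=\infty$, some critical exponents are as follows.

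| $d$ | known summary | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|---|
| $3$ | $1/2$ | $1/2$ | $3/7$ | $2/5$ |
| $4$ | $1/2$ | $1/2$ | $5/14$ | $1/3$ |
| $10$ | $1/2$ | $1/2$ | $17/98$ | $1/6$ |

With ten covariates and $\lambda_n=n^{-1/4}$, an unknown two-cell summary permits diameter of order $n^{-1/4}$. Allowing a third cell rules out uniform contraction. Allowing a fourth rules out contraction even at $P^*$.

### 5.2 When two cells are free

Learning a two-cell summary leaves the oracle rate unchanged exactly when $e_2\ge r_0$. This holds in every dimension for $\beta\le1$ and for $\beta\ge\beta_d$, which covers all $\beta$ when $d\le4$. For $d=5$, the remaining range is $1<\beta<5/4$. There the condition reduces to $4\beta^2-41\beta+55\ge0$, which holds.

For $d\ge6$, we have $\beta_d>d/4$. When $d/4\le\beta<\beta_d$, the oracle attains the exponent $1/2$, and a procedure that must learn the summary cannot.

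The favorable rates do not come from accurate nuisance estimation. In (4.1), take $\varepsilon=1/32$ and assign $h=\pm\varepsilon$ freely on an antichain of cubes of volume $c/n$. These laws lie in $\mathcal P_{2,n}(\infty)$. Assouad's lemma shows that each nuisance mean has minimax squared $L^2$ error at least of order $n^{-1/d}$.

### 5.3 What the rate results do not show

The constants are not sharp and may grow quickly with $d$. The screening step maximizes over a large finite family, and we make no claim about its computational cost. Screening is not needed for $K\ge4$, for two cells with $\beta\le1$, or in Proposition 3.3. The target is the overlap-weighted effect, and the results do not address the unweighted complier effect.

## 6 Discussion and Conclusion

In this model, the difficulty of learning a summary does not determine the cost of honest inference after learning it. Two ordered cells allow the nuisance errors to be placed on opposite sides of the unknown boundary. A third cell creates a layer that can be partly located. A fourth allows that layer to be concealed, even relative to a law with constant nuisance means.

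The three-cell rate for $1/2<\beta<(d-1)/(d-2)$ remains open; our bounds place its exponent between $2/(d+2)$ and $(2d-3)/(d^2-2)$. Unknown directions of monotonicity, and unknown covariate densities beyond Proposition 3.3, also require further work.

## Supplement

### S.1 Proof of Lemma 4.1

Let $p=d-1\ge2$ and $\psi(u)=(1-|u|_\infty)_+$ on $\mathbb R^p$. With independent uniform variables $U_{jl}$ on $[0,1]$, define

$$F(u)=\frac34-\frac1{2p}\sum_{i=1}^pu_i+c_2\sum_{j\ge0}2^{-3j/2}\sum_{l\in\mathbb Z^p}U_{jl}\,\psi(2^ju-l).$$

The random series is bounded and Lipschitz, with deterministic constants. For small $c_2$, the function $F$ therefore maps $[0,1]^p$ into $(0,1)$ and decreases at rate at least $1/(4p)$ in each coordinate.

For each $k\in(8p\mathbb Z)^p\cap[0,m-1]^p$, put into $A$ the grid cube with integer index $(k,\lfloor mF(k/m)\rfloor)$. A point of the closed cube with index $i$ can lie below a point of the cube with index $i'$ only if $i\le i'+\mathbf 1$. For distinct $k,k'$ in our lattice, $k\le k'+\mathbf 1$ implies $k\le k'$. It then follows that $mF(k/m)-mF(k'/m)\ge2$, so the last coordinates violate $i\le i'+\mathbf 1$. Thus $A$ is an antichain, of size $\asymp m^p$.

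Condition on $A'$, and take distinct lattice points $k_1,\dots,k_q$. Put $u_i=k_i/m$ and $\Delta=\min_{i<q}|u_q-u_i|_\infty$, with $\Delta=1$ if $q=1$. Choose $j$ with $\Delta/4<2^{-j}\le\Delta/2$, and choose $l$ with $|2^ju_q-l|_\infty\le1/2$.

The variable $U_{jl}$ does not affect $F(u_1),\dots,F(u_{q-1})$. Its coefficient in $F(u_q)$ is at least $c\Delta^{3/2}$. Given all other variables, the probability that $A$ and $A'$ use the same cube over $k_q$ is therefore at most $C/(m\Delta^{3/2})$.

Because $p>3/2$, for every $k_i$ we have

$$\sum_{k\ne k_i}|(k-k_i)/m|_\infty^{-3/2}\le Cm^p.$$

Summing the conditional bound over $k_q$ thus gives at most $Cqm^{d-2}$. By induction, $M=|A\cap A'|$ satisfies

$$E[M(M-1)\cdots(M-q+1)]\le q!\,(Cm^{d-2})^q.$$

Consequently,

$$E(1+x)^M\le\sum_{q\ge0}(Cxm^{d-2})^q\le2\qquad\text{for }0\le x\le(2Cm^{d-2})^{-1}.$$

Take $x=\exp(c_0/m^{d-2})-1$ with $c_0$ small. ∎

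### S.2 Proof of Lemma 4.2

Condition on $A$ and $A'$. Set $\xi_Q=0$ for $Q\notin A$ and $\xi'_Q=0$ for $Q\notin A'$. For each grid cube, let

$$u_Q=\nu\langle\xi_Q,g_0'\rangle,\qquad u'_Q=\nu\langle g_0,\xi_Q'\rangle,\qquad z_Q=\nu\langle\xi_Q,\xi_Q'\rangle.$$

These variables are bounded by $\mu\le1$, and they vanish for all but $M_*$ cubes. Define

$$a_Q=Ee^{u_Q},\qquad a'_Q=Ee^{u'_Q},\qquad b_Q=Ee^{u_Q+u'_Q+z_Q}.$$

By (4.3) and independence across cubes, $\mathcal I$ is the expectation over $A,A'$ of

$$e^{\nu\langle g_0,g_0'\rangle}\Big[\Big(\prod a_Q-1\Big)\Big(\prod a'_Q-1\Big)+\prod b_Q-\prod a_Qa'_Q\Big]. \tag{S.1}$$

The variables $u_Q$ and $u_Q'$ are centered, with second moments at most $\mu^2\sigma^2$. Hence $1\le a_Q,a'_Q\le1+\mu^2\sigma^2$. The first term in brackets is at most $\sigma^4\mu^4M_*^2e^{2\mu^2M_*}$.

If $Q\notin A\cap A'$, then $b_Q=a_Qa_Q'$. Otherwise,

$$|b_Q-a_Qa_Q'|\le\big|E[z_Qe^{u_Q+u'_Q}]\big|+CEz_Q^2.$$

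Independence of $\xi_Q$ and $\xi_Q'$ gives

$$Ez_Q^2=\nu^2\iint E[\xi_Q(x)\xi_Q(y)]\,E[\xi'_Q(x)\xi'_Q(y)]\,dx\,dy\le\mu^2\sigma^4.$$

Centering and the Cauchy–Schwarz inequality give

$$\big|E[z_Qe^{u_Q+u'_Q}]\big|=\nu\Big|\int_QE[\xi_Q(x)(e^{u_Q}-1)]\,E[\xi'_Q(x)(e^{u'_Q}-1)]\,dx\Big|\le4\mu^3\sigma^4.$$

Replacing the $M$ differing factors one at a time yields

$$\Big|\prod b_Q-\prod a_Qa_Q'\Big|\le C\sigma^4\mu^2Me^{C\mu^2M_*}.$$

Insert both bounds in (S.1). ∎

### S.3 Proof of Lemma 4.3

Put $m=1/w$, and let $\mathcal F$ be the collection of families $\Gamma(S')$ as $S'$ ranges over $K$-cell summaries. Each family is determined by the two nondecreasing arrays $R\mapsto\min_RS'$ and $R\mapsto\max_RS'$. It is therefore determined by $2(K-1)$ upper sets of the index grid.

An upper set is specified by its $m^{d-2}$ two-dimensional slices, and each slice is specified by a lattice path with $2m$ steps. There are thus at most $4^{m^{d-1}}$ upper sets, and $\log|\mathcal F|\lesssim w^{1-d}$.

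Let $e_{R,0},\dots,e_{R,d}$ be the rescaled affine Legendre basis, orthonormal for the uniform law on $R$. These functions are uniformly bounded on $R$. Estimate the coefficients $\theta_{R,l}$ of $p_R$ by

$$\hat\theta_{R,l}=\frac1{nw^d}\sum_{i=1}^n(Z_i,D_i,Y_i)\,e_{R,l}(X_i)\,1\{X_i\in R\}.$$

Using half the sample changes only constants. Define $\hat o_R$ by substitution, with $o_R=\hat o_R=0$ for non-interior cubes. Let $\hat\Gamma$ maximize $\sum_{R\in F}\hat o_R$ over $F\in\mathcal F$. It has the required size and contains all non-interior cubes.

Since $\Gamma(S)\in\mathcal F$, maximality gives

$$\sum_{R\in\Gamma(S)\setminus\hat\Gamma}o_R\le\sum_{R\in\hat\Gamma\setminus\Gamma(S)}o_R+2\max_{F\in\mathcal F}\sum_{R\in F}|\hat o_R-o_R|. \tag{S.2}$$

For $R\notin\Gamma(S)$, Taylor's theorem gives $o_R\lesssim w^{\bar\beta}$. The first term on the right is therefore $O(w^{1-d+\bar\beta})$.

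For the second term, every interior $R$ satisfies

$$|\hat o_R-o_R|\lesssim\sum_{|k|\le2}\sum_l|\hat\theta_{R^k,l}-\theta_{R^k,l}|.$$

Fix $k$, $l$ and a response coordinate. Write the sum of absolute errors over interior $R\in F$ as a maximum over signs. After multiplication by $nw^d$, each signed sum is a centered sum of $n$ independent bounded variables. Each variable has variance $O(w)$, because the disjoint cubes $R^k$ have total volume $O(w)$.

The logarithm of the number of choices of $F$ and signs is $O(w^{1-d})$. Bernstein's inequality and a union bound show that the expected maximum in (S.2) is

$$\lesssim\frac{(nw\cdot w^{1-d})^{1/2}+w^{1-d}}{nw^d}\lesssim w^{1-d}(nw^d)^{-1/2}.$$

Multiplying (S.2) by $w^{d-1}$ proves the lemma. ∎

## References

Arias-Castro, E., Candès, E., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.

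Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* 26.

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.

Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* 33.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Deng, H. and Zhang, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. *Ann. Statist.* 48.

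Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

HA. *Honest Adaptation in Binary IV Models* (running title). Manuscript.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47.

Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electron. J. Stat.* 17.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24.

Li, L., Tchetgen Tchetgen, E., van der Vaart, A. and Robins, J. (2011). Higher order inference on a treatment effect under low regularity conditions. *Statist. Probab. Lett.* 81.

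Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* 27.

Newey, W. K. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
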